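# When Can a Network Substitute for Signal Diversity?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents track a Gaussian AR(1) state using private signals and their neighbors' actions from the previous period. Dasaratha, Golub, and Hak showed that diverse signal precisions permit good aggregation in this model. We ask whether differences in network position can do the same job. First, if observation is mutual, they cannot. In every stationary linear equilibrium on every undirected network, the precision an agent extracts from her neighbors is at most her degree times the gap between the arithmetic and harmonic means of their signal precisions, plus a term that is bounded when precisions are bounded above and away from zero. Up to such a term, the complete network attains this bound and is the best undirected network for everyone. In particular, with identical precisions, no agent in any undirected network approaches the benchmark of knowing yesterday's state. Second, one-way links can replace diversity. With identical precisions, we construct a directed network, tuned to the parameters, with an equilibrium in which all $n$ agents are within $O(n^{-1/3})$ of the benchmark. No network achieves a better order for all agents.

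## 1 Introduction

Think of an organization whose analysts must keep track of a changing market. Each has her own sources and reads the latest forecasts of some colleagues. Those forecasts mix fresh evidence with stale information, and she would like to separate the two. Dasaratha, Golub, and Hak (2018, 2023), henceforth DGH, found a condition under which she can. If her colleagues' signals differ in precision, their forecasts respond differently to fresh evidence, and comparing them isolates it.

A manager may have little control over the quality of private sources, but she can choose who reads whom. Can she obtain the same effect from the network alone? There is good reason to think so. A poorly connected analyst leans on her own signal more than a well-connected one does, so unequal positions create just the variation in responsiveness that filtering needs. DGH establish a nonvanishing loss from identical signals only in special networks, where this variation is absent or disappears in the limit. Whether signal diversity is necessary for aggregation therefore depends on what happens in all the other networks.

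We answer this question in the setting of DGH's negative results: stationary linear equilibria with one period of memory. The answer depends on whether links are mutual.

Our first result is a bound for all undirected networks. Let $\pi_i$ be the precision with which agent $i$ can estimate yesterday's state from her neighbors' actions. If signal precisions lie in a fixed compact subset of $(0,\infty)$, then in every equilibrium

$$\pi_i\;\le\;(\text{degree of } i)\times(\text{arithmetic mean}-\text{harmonic mean})+O(1),$$

where the means are those of her neighbors' signal precisions. Nothing else about the network enters. The complete network attains the bound up to the $O(1)$ term, which identifies the best that any undirected network can do (Theorem 1). With identical precisions the leading term is zero. Every agent then stays a fixed distance from the benchmark, however large the population and however favorable her position.

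The reason is an identity that comes from optimization. A neighbor with poor social information responds more to the state. She is also more exposed to the error of anyone she observes, and in exactly the same proportion. If all of an agent's neighbors observe one common node, comparing them cannot separate the state from that node's error. In an undirected network such a node always exists: the agent's own.

Our second result shows that mutual observation is essential to this conclusion. With identical precisions, there is a directed network with an equilibrium in which every agent approaches the benchmark. The shortfall is of order $n^{-1/3}$, and this order is optimal among all networks (Theorem 2). Nobody's accuracy is sacrificed for the others, and all agents can even have the same degree. The network is finely tuned, and we do not claim that the equilibrium is unique or stable.

**Outline.** Sections 2 and 3 give the model and the inequality behind our negative results. Section 4 treats undirected networks and Section 5 directed ones. Section 6 discusses earlier work, and Section 7 extensions and limitations. Proofs are in the appendices.

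## 2 Model

### 2.1 Description

We use DGH's model with memory $m=1$.

**State of the world.** For $t\in\mathbb Z$, the state satisfies $\theta_t=\rho\theta_{t-1}+\nu_t$, where $0<\rho\le1$ and $\nu_t\sim\mathcal N(0,1)$.

**Information and observations.** The nodes are $N=\{1,\dots,n\}$. Node $i$ has a neighborhood $N_i\subseteq N$, which may contain $i$. The network is *undirected* if $j\in N_i$ implies $i\in N_j$. It is *complete* if $N_i=N$ for all $i$.

Agent $(i,t)$ sees the actions $a_{j,t-1}$ for $j\in N_i$ and a signal $s_{i,t}=\theta_t+\eta_{i,t}$. Here $\eta_{i,t}\sim\mathcal N(0,1/p_i)$, and $p_i\in(0,\infty)$ is her signal precision. All the shocks $\nu_t$ and $\eta_{i,t}$ are independent.

**Preferences and best responses.** Each agent acts once and minimizes the mean square of her error $e_{i,t}=a_{i,t}-\theta_t$. As in DGH, priors are flat. Concretely, she plays the linear combination of $s_{i,t}$ and $(\rho a_{j,t-1})_{j\in N_i}$, with weights summing to one, that has the smallest error variance. Weights may be negative.

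An *equilibrium* means a stationary linear equilibrium. Weights are optimal and time-invariant, and the vector of errors is centered Gaussian, is independent of later shocks, and has a time-invariant covariance matrix. Equilibria exist by DGH (2018, Proposition 1).

### 2.2 The aggregation benchmark

Let $V_i=\operatorname{Var}(e_{i,t})$. An agent who knew $\theta_{t-1}$ and her own signal would have error variance $1/(1+p_i)$. We define the *shortfall* of node $i$ as

$$\varepsilon_i=(1+p_i)V_i-1 .$$

DGH's $\varepsilon$-perfect aggregation benchmark is the requirement $\max_i\varepsilon_i\le\varepsilon$.

## 3 Equilibrium

### 3.1 Social signals

The *social signal* $r_{i,t}$ is the combination of $(a_{j,t-1})_{j\in N_i}$, with weights summing to one, that estimates $\theta_{t-1}$ with the least variance. Write

$$\xi_{i,t}=r_{i,t}-\theta_{t-1},\qquad \kappa_i=\operatorname{Var}(\xi_{i,t}),\qquad \pi_i=\frac1{\kappa_i},\qquad u_i=\frac{1}{1+\rho^2\kappa_i}.$$

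We call $\pi_i$ the *social precision* of $i$. If $N_i$ is empty, we set $\pi_i=u_i=0$ and $\xi_{i,t}=0$.

The forecast $\rho r_{i,t}$ of $\theta_t$ has error $\rho\xi_{i,t}-\nu_t$ and precision $u_i$. The agent weights this forecast and her signal by their precisions, so

$$e_{i,t}=\frac{p_i\eta_{i,t}+u_i(\rho\xi_{i,t}-\nu_t)}{p_i+u_i},\qquad V_i=\frac1{p_i+u_i}\le\frac1{p_i}. \tag{1}$$

Each error contains its own independent noise term, so $\kappa_i>0$. Rearranging (1) gives

$$\varepsilon_i=\frac{1-u_i}{p_i+u_i}=\frac{\rho^2}{(1+p_i)\pi_i+\rho^2p_i}. \tag{2}$$

For fixed $p_i$, approaching the benchmark is thus the same as having $\pi_i\to\infty$.

### 3.2 A bound on social precision

We never solve for the equilibrium weights of a general network. We use only the following standard property of least squares.

**Lemma 1.** *Let $N_i$ be nonempty.*

*(a) A combination $\xi$ of $(e_{j,t})_{j\in N_i}$ with weights summing to one has minimum variance if and only if $\operatorname{Cov}(\xi,e_{j,t})$ is the same for all $j\in N_i$. In that case the common value is $\operatorname{Var}(\xi)$.*

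*(b) If $\operatorname{Cov}(h,e_{j,t})=1$ for all $j\in N_i$, then $\pi_i\le\operatorname{Var}(h)$. The variable $h=\pi_i\xi_{i,t+1}$ satisfies this condition and gives equality.*

A suitable choice of $h$ yields the inequality behind our negative results.

**Lemma 2.** *Consider any equilibrium on any network. Let $q\in\mathbb R$, let $X$ be any linear combination of the errors of period $t-1$, and put $\chi_j=u_j\big(1+\rho^2\operatorname{Cov}(X,\xi_{j,t})\big)$. Then*

$$\pi_i\le(1+q)^2+\rho^2q^2\operatorname{Var}(X)+\sum_{j\in N_i}\frac{(p_j-q\chi_j)^2}{p_j}.$$

*Moreover, if $X=e_{k,t-1}$, then $\chi_j=1$ for every $j$ who observes $k$.*

The last sentence removes the endogenous quantities from the sum. It holds whatever else $j$ observes and however little weight she puts on $k$.

## 4 Aggregation in undirected networks

For a nonempty set $M$ of nodes, define its harmonic mean precision $H(M)$ and its *diversity* $D(M)$ by

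$$H(M)=\frac{|M|}{\sum_{j\in M}1/p_j},\qquad D(M)=\sum_{j\in M}p_j-|M|\,H(M).$$

Diversity is zero exactly when all precisions in $M$ are equal. It does not decrease when nodes are added (see Appendix A).

**Theorem 1.** *Fix $\rho$ and any precisions $p_1,\dots,p_n$.*

*(a) In every equilibrium on every undirected network, each node $i$ with $N_i\ne\emptyset$ satisfies*

$$\pi_i\le D(N_i)+\big(1+H(N_i)\big)^2+\frac{\rho^2H(N_i)^2}{p_i}.$$

*(b) Let $\pi^*$ be the common social precision in an equilibrium on the complete network. Then $\pi^*\ge D(N)$. In every equilibrium on every undirected network, each node satisfies*

$$\pi_i\le\pi^*+1+\frac{\rho^2H(N)^2}{p_i}.$$

Combining the theorem with (2) gives two consequences.

**Corollary 1.** *Suppose all precisions equal $p$. In every equilibrium on every undirected network, every node satisfies*

$$\pi_i\le(1+p)^2+\rho^2p\qquad\text{and}\qquad\varepsilon_i\ge\frac{\rho^2}{(1+p)^3+\rho^2p(2+p)}.$$

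For example, when $\rho=p=1$, no neighborhood is worth more than five private signals about yesterday's state.

**Corollary 2.** *Fix $\rho$, and suppose all precisions lie in $[\underline p,\bar p]\subset(0,\infty)$. Let $\varepsilon_i^*$ be the infimum of $\varepsilon_i$ over undirected networks and their equilibria. Then*

$$\frac{\rho^2}{\varepsilon_i^*}=(1+p_i)D(N)+O(1),$$

*where the $O(1)$ term is bounded in terms of $\underline p$ and $\bar p$. The shortfalls on the complete network obey the same formula. So along a sequence of populations, undirected networks can bring all agents to the benchmark if $D(N)\to\infty$, and can bring no agent to it otherwise.*

An agent who saw all of yesterday's private signals would obtain precision $\sum_jp_j$ from them. In a large population, the best undirected network delivers the fraction $D(N)/\sum_jp_j$ of this. With two equal groups of precisions $p_A$ and $p_B$, that fraction is

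$$\left(\frac{p_A-p_B}{p_A+p_B}\right)^2 .$$

If one group's signals are twice as precise as the other's, at least eight ninths of the precision is lost in the limit. The formula also explains the gradual transition that DGH (2018, Section 4.3) find numerically: it takes place when $|p_A-p_B|$ is of order $n^{-1/2}$.

**Outline of argument.** Take identical precisions and a neighbor $j$ of $i$. Because $j$ observes $i$, Lemma 1(a) gives $\operatorname{Cov}(\xi_{j,t},e_{i,t-1})=\kappa_j$. So $\xi_{j,t}$ equals $\kappa_je_{i,t-1}/V_i$ plus a residual independent of $e_{i,t-1}$. Substituting in (1),

$$\Big(1+\frac p{u_j}\Big)a_{j,t}=\Big[(1+p)\theta_t-\nu_t\Big]+\rho\kappa_j\Big[p\rho\,\theta_t+\frac{e_{i,t-1}}{V_i}\Big]+\text{noise}_j,$$

where the noise is independent of $\nu_t$ and $e_{i,t-1}$. The network can make the coefficients $\kappa_j$ differ, but the two brackets are the same for every neighbor. All the actions that agent $(i,t+1)$ sees are therefore a garbling of two signals. Their precisions are $(1+p)^2$ and $\rho^2p^2V_i\le\rho^2p$. Unequal signal precisions break this two-factor structure, and Lemma 2 measures by how much.

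## 5 Aggregation in directed networks

Throughout this section all precisions equal $p$.

### 5.1 The optimal rate

**Theorem 2.** *For every $\rho\in(0,1]$ and $p>0$ there are constants $c,C>0$ such that the following hold for all $n$.*

*(a) Every equilibrium on every network with $n$ nodes has $\max_i\varepsilon_i\ge c\,n^{-1/3}$.*

*(b) Some directed network with $n$ nodes, depending on $\rho$ and $p$, has an equilibrium with $\max_i\varepsilon_i\le C\,n^{-1/3}$. For infinitely many $n$, the network can be taken strongly connected, with each node observing $n/4$ nodes and observed by $n/4$ nodes.*

Part (a) follows from Lemma 2 with $X=0$ and $q=p$. Since $1-u_j\le(1+p)\varepsilon_j$ by (2), we get

$$\pi_i\le(1+p)^2\Big(1+p\sum_{j\in N_i}\varepsilon_j^2\Big). \tag{3}$$

With identical signals, an agent can learn well only if her neighbors' squared shortfalls add up to a large number. Part (b) shows that vanishing shortfalls can nonetheless sustain one another.

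**Outline of argument.** The population has two *sides*. Each side draws its observations mainly from its own half of the nodes, so the social signals on a side share a small random bias. The two sides' biases are opposite.

There are also two *types*. A type-$A$ agent observes members of one side only and inherits that side's bias. A type-$B$ agent observes both sides equally and averages the biases out. Type $A$ thus has worse social information and puts more weight on her own signal. This supplies the variation in responsiveness.

Every neighborhood contains equally many type-$A$ agents watching each side. These neighbors have no common source, and the biases they inherited cancel in their average. The two types then carry almost the same stale information, which an observer can remove by comparing their average actions.

The difficulty is that this comparison would also remove the side's own bias, and with it the difference between the types. To prevent that, type-$B$ agents take a few observations from the other half, which dilutes their side's bias by a factor $1-\delta$. We tune $\delta$ so that the dilution offsets their greater reliance on social information. A side's bias then moves both types' actions almost equally and is mistaken for a movement of the state.

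A responsiveness gap of order $\delta$ leaves sampling variance of order $1/(n\delta^2)$. This variance is what creates the gap, so $\delta$ is of order $1/(n\delta^2)$, that is, of order $n^{-1/3}$.

### 5.2 Directed networks that fail

Aggregation needs many one-way links, and placing them at random is not enough.

**Proposition 1.** *Consider any equilibrium on any network with identical precisions $p$.*

*(a) For nodes $i$ and $k$, let $n_{ik}$ be the number of neighbors of $i$ who do not observe $k$. Then*

$$\pi_i\le(1+p)^2+\rho^2p+\big(\sqrt p+\rho/2\big)^2\,n_{ik}.$$

*(b) Suppose each node observes $d\geq1$ nodes and is observed by $d$ nodes. Let $\mathbf G$ be the adjacency matrix and $\Lambda$ the operator norm of $\mathbf G-\frac dn\mathbf 1\mathbf 1^T$. Then*

$$\frac1n\sum_i\pi_i\le(1+p)^2+\rho^2p+\frac{\rho^2\Lambda^2}{4d}.$$

With $k=i$, part (a) bounds an agent's social precision in terms of her number of unreciprocated links. It also shows that one public figure destroys aggregation. If we add to the network of Theorem 2 the links needed for everyone to observe a single node, every agent becomes subject to the bounds of Corollary 1.

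For fixed $\omega>0$ and $n^\omega\le d\le n/2$, a uniformly random $d$-regular directed graph has $\Lambda=O(\sqrt d)$ with probability tending to one (Tikhomirov and Youssef, 2019). By part (b), average social precision on such graphs is bounded in every equilibrium.

## 6 Related literature

**Learning about a changing state.** The model, the benchmark, and the idea that diversity permits filtering are due to DGH, who build on Frongillo, Schoenebeck, and Tamuz (2011). With identical signals and $m=1$, DGH (2018) prove a nonvanishing shortfall for networks with symmetric neighbors (Proposition 2) and for one equilibrium of a dense Erdős–Rényi graph (Proposition 3). Their Proposition 5 uses mutual observation on general undirected networks, but assumes that all weights are positive, which rules out filtering. The published version (DGH, 2023) adds that learning without diversity is suboptimal on every network, while establishing severe inefficiency only on some.

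Theorem 1 gives a nonvanishing loss for every agent, equilibrium, and undirected network, with no restriction on signs, and determines what any given amount of diversity can buy. Theorem 2(a) is a bound of the same kind as their general suboptimality result. The contribution of Theorem 2 is the matching construction.

**Confounding by common sources.** The closest antecedent of our argument is Dasaratha and He (2026), who study sequential learning about a fixed state, following Eyster and Rabin (2014). Their Example 2 shows that arbitrarily many neighbors carry bounded information when all of them observe exactly the same fixed set of predecessors. Their Theorem 1 bounds learning in symmetric generations networks. In Lemma 2, neighbors need share only one source and may differ arbitrarily in everything else they see. That generality is what lets an agent's own node serve as the source. Lemma 1 is the usual Gauss–Markov and Cramér–Rao reasoning (Kay, 1993).

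**Network structure and slow learning.** With a fixed state, failures of learning are associated with widely observed agents who observe few others (Bala and Goyal, 1998), and approximate reciprocity is part of a sufficient condition for learning (Mossel, Sly, and Tamuz, 2015). Here, with identical signals, reciprocity guarantees failure. Inequality (3) is in the spirit of Grossman and Stiglitz (1980): good aggregation removes its own source. A related cubic balance makes precision grow like $t^{1/3}$ in Vives (1993).

## 7 Discussion and extensions

### 7.1 Stationarity and priors

The proof of Theorem 1(a) uses only that agents best respond in periods $t-1$ and $t$, given Gaussian errors in the past. The bound therefore also holds along nonstationary paths of linear best responses. Nor does the leading term depend on the flat prior.

**Proposition 2.** *Let $\rho<1$, and suppose agents instead use the stationary distribution of the state as their prior. Define $\pi_i=1/\operatorname{Var}(\theta_t\mid(a_{j,t})_{j\in N_i})$. In every stationary linear equilibrium on every undirected network, each node with $N_i\neq\emptyset$ satisfies*

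$$\pi_i\le D(N_i)+\big(1+H(N_i)\big)^2+\frac{H(N_i)^2}{\rho^2}\Big(1-\rho^2+\frac1{p_i}\Big).$$

### 7.2 Average welfare

With identical precisions, a designer who cares only about the average shortfall $\bar\varepsilon$ can use "guinea pigs," as in Sgroi (2002). Let $\lceil\sqrt n\rceil$ nodes observe nobody, and let all other nodes observe only them. This gives $\bar\varepsilon=O(n^{-1/2})$.

That order is optimal. Since $\varepsilon_j\le1/p$, (2) and (3) give $\rho^2\le\bar\varepsilon\,[(1+p)^3(1+n\bar\varepsilon)+\rho^2p]$. So the best average shortfall has order $n^{-1/2}$ and the best maximum shortfall has order $n^{-1/3}$. On undirected networks both are bounded away from zero.

### 7.3 Longer memory and equilibrium selection

The agent-by-agent bound needs one-period memory. Suppose agents see two periods of actions, and take a star whose center $0$ also observes itself. A leaf acting at $t$ ignores $a_{0,t-2}$, because $a_{0,t-1}$ already uses it optimally. The center at $t+1$ sees $a_{0,t-1}$, so she recovers every leaf's period-$t$ signal.

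Two questions about identical signals remain open. The first is whether, with a fixed memory of two or more periods, an undirected network can bring all agents to the benchmark. The second is whether a directed network can do so in every equilibrium.

## A Proof of Theorem 1

### A.1 The two lemmas

*Proof of Lemma 1.* The condition in (a) is the first-order condition for minimizing a convex quadratic subject to the weights summing to one. Averaging the common covariance with those weights gives $\operatorname{Var}(\xi)$.

For (b), the weights in $\xi_{i,t+1}$ sum to one, so $\operatorname{Cov}(h,\xi_{i,t+1})=1$. Cauchy–Schwarz gives $1\le\kappa_i\operatorname{Var}(h)$. The equality case follows from (a). $\square$

*Proof of Lemma 2.* The bound is trivial if $N_i$ is empty. Otherwise let

$$h=-(1+q)\nu_t+q\rho X+\sum_{j\in N_i}(p_j-q\chi_j)\eta_{j,t}.$$

Both $X$ and $\xi_{j,t}$ are independent of the period-$t$ shocks. So for $j\in N_i$, (1) gives

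$$(p_j+u_j)\operatorname{Cov}(h,e_{j,t})=(p_j-q\chi_j)+u_j\big(1+q+q\rho^2\operatorname{Cov}(X,\xi_{j,t})\big)=p_j+u_j .$$

Hence Lemma 1(b) applies. The summands of $h$ are independent, and their variances add up to the stated bound.

If $X=e_{k,t-1}$ and $k\in N_j$, then Lemma 1(a) gives $\operatorname{Cov}(X,\xi_{j,t})=\kappa_j$. Thus $\chi_j=u_j(1+\rho^2\kappa_j)=1$. $\square$

### A.2 Part (a)

For a nonempty set $M$, let

$$Q_M(q)=\sum_{j\in M}\frac{(p_j-q)^2}{p_j}=\sum_{j\in M}p_j-2|M|q+\frac{|M|q^2}{H(M)}.$$

Its minimum is $D(M)$, attained at $q=H(M)$. Since $Q_M(q)$ is nondecreasing in $M$, so is $D(M)$.

In an undirected network every $j\in N_i$ observes $i$. Apply Lemma 2 with $X=e_{i,t-1}$ and use $V_i\le1/p_i$. For every $q$,

$$\pi_i\le(1+q)^2+\frac{\rho^2q^2}{p_i}+Q_{N_i}(q). \tag{4}$$

Setting $q=H(N_i)$ proves (a).

### A.3 Part (b)

On the complete network all agents have the same social signal. Call its error $\xi_t$, and let $u\in(0,1)$ be the common value of $u_j$. The variable $\zeta=\rho\xi_t-\nu_t$ has variance $1/u$.

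Any linear combination of $\zeta$ and the $\eta_{j,t}$ can be written as $h=(u+q)\zeta+\sum_jc_j\eta_{j,t}$. By (1), $\operatorname{Cov}(h,e_{j,t})=1$ if and only if $c_j=p_j-q$. The variable that gives equality in Lemma 1(b) is such a combination. Therefore

$$\pi^*=\min_q\Big\{u+2q+\frac{q^2}u+Q_N(q)\Big\}.$$

The minimizer is $q^*=(n-1)/\big(1/u+n/H(N)\big)$, which lies in $[0,H(N)]$. It follows that

$$\pi^*\ge2q^*+(q^*)^2+Q_N(q^*)\ge D(N).$$

Now take any equilibrium on any undirected network. If $N_i$ is empty, then $\pi_i=0$. Otherwise, (4) at $q=q^*$ and $Q_{N_i}\le Q_N$ give $\pi_i\le\pi^*+1+\rho^2H(N)^2/p_i$. $\square$

## B Proof of Theorem 2

### B.1 The lower bound

Let $\varepsilon=\max_i\varepsilon_i$. By (2) and (3),

$$\rho^2\le\varepsilon\big[(1+p)^3(1+pn\varepsilon^2)+\rho^2p\big].$$

If $\varepsilon\le cn^{-1/3}$, the right side is at most $c[(1+p)^3(1+pc^2)+\rho^2p]$. This is less than $\rho^2$ for small $c$, which proves (a).

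### B.2 The network

Let $L$ be a large even integer, and set

$$b=1+p,\qquad\Gamma=\frac{b^5}{p\rho^4},\qquad\delta=\frac4L,\qquad\ell=\Big\lceil\frac{pL}{256\,\Gamma}\Big\rceil .$$

Each node has a role and a cell.

- A *role* is a tuple $(g,x,y,k)\in\{A,B\}\times\{\pm1\}\times\{\pm1\}\times\mathbb Z_L$. We call $g$ the node's *type* and $x$ its *side*.
- A *cell* is a pair $(x',k')\in\{\pm1\}\times\mathbb Z_L$. We call $x'$ the node's *audience*.

There are $\ell$ nodes for each combination of role and cell. Thus $n=16L^2\ell$ and

$$n\delta^3=\frac{4p}\Gamma+O(\delta). \tag{5}$$

Neighborhoods depend only on roles.

- Role $(A,x,y,k)$ observes all nodes with side $y$ and audience $x$.
- Role $(B,x,y,k)$ observes all nodes in the $L/2$ cells $(x,k+1),\dots,(x,k+L/2-1)$ and $(-x,k)$.

Put $\lambda_A=1$ and $\lambda_B=1-\delta$. Counting gives three facts.

**(N1)** Each neighborhood has $n/8$ nodes of each type. The neighborhood of a type-$B$ node contains all roles equally often. That of role $(A,x,y,k)$ contains exactly the roles with side $y$, equally often.

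**(N2)** A node with audience $x'$ is observed by the fraction $(1+\lambda_gxx')/4$ of the nodes with type $g$ and side $x$.

**(N3)** For a node with type $g$ and side $x$, the mean audience among its neighbors of either type is $\lambda_gx$.

By (N1) and (N2), each node observes $n/4$ nodes and is observed by $n/4$ nodes. Every node observes a type-$B$ node, which observes nodes of every role, and these together observe everyone. So the network is strongly connected.

### B.3 Constructing the equilibrium

We define a four-parameter family of strategies and compute its steady state exactly. We then reduce equilibrium to four equations and solve them by Brouwer's theorem.

#### Step 1: Candidate strategies

Let $\mathcal B$ be the box of parameters $(\alpha_B,\kappa_B,z,\tau)$ with

$$\alpha_B,\kappa_B\in[0,4\Gamma\delta],\qquad|z-b|\le\delta^{2/3},\qquad|\tau|\le\delta^{2/3}.$$

All estimates below are uniform on $\mathcal B$ as $\delta\to0$, with constants depending only on $p$ and $\rho$. Define

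$$\beta=\delta z,\qquad\kappa_A=\kappa_B+\frac{\beta}{p\rho^2},\qquad\alpha_A=\alpha_B+\frac{\beta\tau}\rho,\qquad v_g=1+\rho^2\kappa_g,\qquad b_g=1+pv_g .$$

Then $b_A-b_B=\beta$. For now the $\kappa_g$ are only parameters. Define the linear map

$$T(F_A,F_B)=(Y,Z),\qquad Y=\frac{F_A-F_B}\beta,\qquad Z=F_B-b_BY=\frac{b_AF_B-b_BF_A}{\beta}.$$

An agent $(i,t+1)$ of type $g$ computes the average period-$t$ actions $\bar a_A,\bar a_B$ of her neighbors of each type. She applies $T$ to $(b_A\bar a_A,b_B\bar a_B)$ and takes $r_{i,t+1}$ to be the first coordinate plus $\alpha_g$ times the second. Since $T(b_A,b_B)=(1,0)$, the weights in $r_{i,t+1}$ sum to one. She then plays $(pv_gs_{i,t+1}+\rho r_{i,t+1})/b_g$.

Under these strategies, a node $j$ of type $g$ has scaled error

$$f_{j,t}:=b_ge_{j,t}=pv_g\eta_{j,t}+\rho\xi_{j,t}-\nu_t . \tag{6}$$

Let $(Y_{i,t},Z_{i,t})$ be $T$ applied to the averages of $f_{j,t}$ over $i$'s neighbors of each type. If $i$ has type $g$, then

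$$\xi_{i,t+1}=Y_{i,t}+\alpha_gZ_{i,t}. \tag{7}$$

#### Step 2: The steady state

Let $\phi^+_{g,t}$ be the average of $pv_g\eta_{j,t}$ over all nodes of type $g$. Let $\phi^-_{g,t}$ be the same average with each term multiplied by $j$'s audience. These four variables are independent, with $\operatorname{Var}(\phi^\pm_{g,t})=2pv_g^2/n$. Write

$$P^\pm_t=(Y_t^\pm,Z_t^\pm)=T(\phi^\pm_{A,t},\phi^\pm_{B,t}).$$

Let $P_{i,t}$ be defined like $P_t^+$, but with averages taken only over $N_i$. By (N1), it has the distribution of $2P_t^+$.

Define $(\bar Y_t,\bar Z_t)$ by the recursion

$$(\bar Y_t,\bar Z_t)=P_t^++C_t,\qquad C_t=\Big(\tau\bar Z_{t-1},\;-\nu_t+\rho\bar Y_{t-1}+(\rho\alpha_B-b_B\tau)\bar Z_{t-1}\Big). \tag{8}$$

Here $C_t$ is $T$ applied to the pair $\big(\rho(\bar Y_{t-1}+\alpha_g\bar Z_{t-1})-\nu_t\big)_{g=A,B}$.

The trace and determinant of the matrix of this recursion tend to zero. For small $\delta$ it therefore has a stationary solution, given by a convergent series in current and past values of $\phi^+$ and $\nu$. This solution is independent of all the $\phi^-$, and its covariances are continuous on $\mathcal B$.

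Finally, define

$$(\tilde Y_t,\tilde Z_t)=\rho\,T\Big(\lambda_A(Y^-_{t-1}+\alpha_AZ^-_{t-1}),\;\lambda_B(Y^-_{t-1}+\alpha_BZ^-_{t-1})\Big). \tag{9}$$

We claim that a stationary solution of (6)–(7) is given by

$$(Y_{i,t},Z_{i,t})=\begin{cases}P_{i,t}+C_t+y\,(\tilde Y_t,\tilde Z_t)&\text{for role }(A,x,y,k),\\ P_{i,t}+C_t&\text{for type }B.\end{cases} \tag{10}$$

To verify this, define $\xi$ by (7) and (10). It depends on the node only through its role. By (N2), the average of $P_{i,t}$ over nodes with type $g$ and side $x$ is $P_t^++x\lambda_gP_t^-$. The term in $y$ averages to zero. So the average of $\xi_{i,t+1}$ over these nodes is

$$\bar Y_t+\alpha_g\bar Z_t+x\lambda_g(Y_t^-+\alpha_gZ_t^-). \tag{11}$$

By (N1), the average of $\xi_{j,t}$ over the type-$g$ neighbors of $i$ is (11) at date $t-1$, with $x$ replaced by $y$ if $i$ has type $A$ and by $0$ if $i$ has type $B$. Substituting this in (6) and applying $T$ returns (10), which proves the claim.

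The summands in (10) are mutually independent.

#### Step 3: Reduction to four equations

We first show that $\operatorname{Cov}(\xi_{i,t+1},e_{j,t})$ is the same for all $j\in N_i$ of a given type. Since $i$ weights such neighbors equally, the contributions of $\eta_{j,t}$ and $\nu_t$ in (6) are the same for all of them. It remains to consider the covariances of $\xi_{j,t}$ with the two type averages of $\xi_{\cdot,t}$ over $N_i$.

Let $j$ have type $g$ and side $x$. Then

$$\operatorname{Cov}(P_{j,t-1},P^+_{t-1})=\operatorname{Var}(P^+_{t-1}),\qquad\operatorname{Cov}(P_{j,t-1},P^-_{t-1})=\lambda_gx\operatorname{Var}(P^-_{t-1}),$$

where the second identity uses (N3). The term $C_{t-1}$ is common to all nodes. The term $(\tilde Y_{t-1},\tilde Z_{t-1})$ is independent of both $(\bar Y_{t-1},\bar Z_{t-1})$ and $P^-_{t-1}$.

By (10), the covariance of $\xi_{j,t}$ with $(\bar Y_{t-1},\bar Z_{t-1})$ therefore depends only on $g$. Its covariance with $P^-_{t-1}$ depends only on $g$ and $x$. If $i$ has type $B$, her type averages involve only $(\bar Y_{t-1},\bar Z_{t-1})$. If $i$ has type $A$, they also involve $P^-_{t-1}$, but all her neighbors have the same side. This proves the assertion.

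Next, $Z_{i,t}$ is $b_Ab_B/\beta$ times the difference between the average errors of $i$'s type-$B$ and type-$A$ neighbors. So by Lemma 1(a), $r_{i,t+1}$ is the optimal social signal provided $\operatorname{Cov}(\xi_{i,t+1},Z_{i,t})=0$. If also $\operatorname{Var}(\xi_{i,t+1})=\kappa_g$, where $g$ is $i$'s type, then her action is the best response (1).

Let $(Y,Z)$ have the distribution of $P_{i,t}+C_t$. For type $B$ the two conditions are

$$\alpha_B=-\frac{\operatorname{Cov}(Y,Z)}{\operatorname{Var}Z},\qquad\kappa_B=\operatorname{Var}(Y+\alpha_BZ). \tag{12}$$

Given (12) and the independence in (10), the conditions for type $A$ are $R_1=R_2=0$, where

$$\begin{aligned}R_1&=(\alpha_A-\alpha_B)\operatorname{Var}Z+\operatorname{Cov}(\tilde Y+\alpha_A\tilde Z,\tilde Z),\\R_2&=\kappa_A-\kappa_B-(\alpha_A-\alpha_B)^2\operatorname{Var}Z-\operatorname{Var}(\tilde Y+\alpha_A\tilde Z).\end{aligned} \tag{13}$$

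#### Step 4: Estimates

Write $\|\cdot\|$ for standard deviation. For random variables, $O(\cdot)$ refers to this norm. On $\mathcal B$ we have $\alpha_g=O(\delta)$, $v_g=1+O(\delta)$, and $b_g=b+O(\delta)$. By (5), $\phi_g^\pm=O(\delta^{3/2})$ and

$$\operatorname{Var}Y^\pm=\frac{2p(v_A^2+v_B^2)}{n\delta^2z^2}=\frac{\Gamma\delta}{z^2}+O(\delta^2),\qquad Z^\pm=-bY^\pm+O(\delta^{3/2}). \tag{14}$$

Stationarity in (8) gives

$$\|\bar Y\|\le O(\delta^{1/2})+\delta^{2/3}\|\bar Z\|,\qquad\|\bar Z\|\le O(1)+\|\bar Y\|+O(\delta^{2/3})\|\bar Z\|.$$

Hence $\bar Z=O(1)$ and $\bar Y=O(\delta^{1/2})$. It follows that $C_t=\big(O(\delta^{2/3}),\,-\nu_t+O(\delta^{1/2})\big)$, with both remainders independent of $\nu_t$. Adding the independent term $P_{i,t}$, we obtain

$$\operatorname{Var}Y=\frac{4\Gamma\delta}{b^2}+o(\delta),\qquad\operatorname{Cov}(Y,Z)=-\frac{4\Gamma\delta}{b}+o(\delta),\qquad\operatorname{Var}Z=1+O(\delta). \tag{15}$$

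Now put $\gamma=\rho/z-b\tau$. From (9) and (14),

$$\begin{aligned}\tilde Y&=\frac\rho z(Y^-+\alpha_BZ^-)+\tau Z^-=\gamma Y^-+O(\delta^{3/2}),\\\tilde Z&=\rho(1-\delta)(Y^-+\alpha_BZ^-)-b_B\tilde Y=(\rho-b\gamma)Y^-+O(\delta^{3/2}).\end{aligned}$$

Substituting in (13) yields

$$\frac{(R_1,R_2)}{\delta}=\Psi(z,\tau)+O(\delta),\qquad\Psi(z,\tau)=\left(\frac{z\tau}\rho+\frac{\Gamma\gamma(\rho-b\gamma)}{z^2},\;\;\frac z{p\rho^2}-\frac{\Gamma\gamma^2}{z^2}\right). \tag{16}$$

#### Step 5: The fixed point

The function $\Psi$ does not depend on $\delta$ and is smooth near $(b,0)$. At that point $\gamma=\rho/b$, and the definition of $\Gamma$ gives $\Psi(b,0)=0$. The Jacobian there is

$$J=\begin{pmatrix}\dfrac b{p\rho^2}&\dfrac b\rho+\dfrac{b^4}{p\rho^3}\\[2ex]\dfrac5{p\rho^2}&\dfrac{2b^3}{p\rho^3}\end{pmatrix},\qquad\det J=-\frac{3b^4}{p^2\rho^5}-\frac{5b}{p\rho^3}\ne0 .$$

Define a continuous map on $\mathcal B$ as follows. Replace $\alpha_B$ and $\kappa_B$ by the right sides of (12), and replace $(z,\tau)$ by $(z,\tau)-\delta^{-1}J^{-1}(R_1,R_2)$.

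By (15), the new values of $\alpha_B$ and $\kappa_B$ are $4\Gamma\delta/b+o(\delta)$ and $4\Gamma\delta/b^2+o(\delta)$. Since $b>1$, both lie in $[0,4\Gamma\delta]$ for small $\delta$.

On $\mathcal B$, Taylor's theorem gives $\Psi(z,\tau)=J(z-b,\tau)+O(\delta^{4/3})$. By (16), the new value of $(z,\tau)$ is therefore $(b,0)+O(\delta)$. For small $\delta$, each coordinate is within $\delta^{2/3}$ of that of $(b,0)$.

So for all large $L$ the map sends $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point. There (12) holds and $R_1=R_2=0$. By Step 3, the strategies form an exact equilibrium. By (2) and (5), every node has

$$\varepsilon_i\le\kappa_A=O(\delta)=O(n^{-1/3}).$$

It remains to cover all population sizes. The ratio of the sizes for $L+2$ and $L$ tends to one. Given a large $n$, take the largest constructed network with at most $n$ nodes. Let each remaining node copy the neighborhood and strategy of an existing node and be observed by nobody. This preserves the equilibrium and the order of the bound. The finitely many smaller $n$ are covered by increasing $C$, because $\varepsilon_i\le1/p$ always. $\square$

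## C Remaining proofs

### C.1 Proof of Proposition 1

We apply Lemma 2 with $q=p$, so that each neighbor $j$ contributes $p(1-\chi_j)^2$ to the bound. We use the inequality

$$u_j\rho\,\|\xi_{j,t}\|\le\tfrac12 .$$

It is trivial if $N_j$ is empty, and otherwise follows from $1+\rho^2\kappa_j\ge2\rho\sqrt{\kappa_j}$.

(a) Take $X=e_{k,t-1}$, so that $\operatorname{Var}X\le1/p$. Neighbors who observe $k$ contribute zero. For any other neighbor,

$$|1-\chi_j|\le(1-u_j)+u_j\rho^2\|\xi_{j,t}\|\,\|X\|\le1+\frac\rho{2\sqrt p},$$

so she contributes at most $(\sqrt p+\rho/2)^2$.

(b) Let $X$ be the average of all the period-$(t-1)$ errors, so that again $\operatorname{Var}X\le1/p$. Let $X_j$ be their average over $N_j$. Lemma 1(a) gives $\operatorname{Cov}(X_j,\xi_{j,t})=\kappa_j$. Hence

$$|1-\chi_j|=u_j\rho^2\,|\operatorname{Cov}(X_j-X,\xi_{j,t})|\le\frac\rho2\|X_j-X\| .$$

The vector $(X_j-X)_j$ is $d^{-1}(\mathbf G-\frac dn\mathbf 1\mathbf 1^T)$ applied to the vector of errors. So $\sum_j\|X_j-X\|^2\le\Lambda^2n/(d^2p)$. Each $j$ belongs to $d$ neighborhoods, and averaging Lemma 2 over $i$ gives the result. $\square$

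### C.2 Proof of Proposition 2

Let $\Sigma=1/(1-\rho^2)$ be the variance of the state. Each action is now the conditional expectation of the state under the stationary Gaussian distribution, and $V_j$ is the posterior variance. The coefficient on $s_{j,t}$ in $a_{j,t}$ is $p_jV_j$. Thus

$$\operatorname{Cov}(a_{j,t},\nu_t)=p_jV_j,\qquad\operatorname{Cov}(a_{j,t},\eta_{j,t})=V_j,\qquad\operatorname{Cov}(a_{j,t},\theta_t)=\operatorname{Var}(a_{j,t})=\Sigma-V_j .$$

Each $j\in N_i$ observes $a_{i,t-1}$, so

$$\operatorname{Cov}(a_{j,t},a_{i,t-1})=\operatorname{Cov}(\theta_t,a_{i,t-1})=\rho(\Sigma-V_i).$$

Set $q=H(N_i)$ and $\mu=\Sigma/\big(\rho(\Sigma-V_i)\big)$, and let

$$h=\nu_t+q(\theta_t-\mu a_{i,t-1})-\sum_{j\in N_i}(p_j-q)\eta_{j,t}.$$

The identities above give $\operatorname{Cov}(h,a_{j,t})=0$ for every $j\in N_i$, and $\operatorname{Cov}(h,\theta_t)=1$. So $h$ has covariance one with $\theta_t-\mathbb E[\theta_t\mid(a_{j,t})_{j\in N_i}]$. By Cauchy–Schwarz,

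$$\pi_i\le\operatorname{Var}h=(1+q)^2+D(N_i)+q^2\operatorname{Var}(\rho\theta_{t-1}-\mu a_{i,t-1}).$$

An agent does at least as well as she would with her prior and signal alone, so $V_i\le\Sigma/(1+p_i\Sigma)$. This gives $\Sigma^2/(\Sigma-V_i)\le\Sigma+1/p_i$, and therefore

$$\operatorname{Var}(\rho\theta_{t-1}-\mu a_{i,t-1})=(\rho^2-2)\Sigma+\frac{\Sigma^2}{\rho^2(\Sigma-V_i)}\le\frac{1-\rho^2+1/p_i}{\rho^2}.\qquad\square$$
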